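\documentclass[letterpaper,12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\title{Optimal Rates of Nearest Neighbor Pattern Classification with a Fixed Number of Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem*{cor}{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\thmref}[1]{Theorem~\ref{#1}}
\newcommand{\secref}[1]{\S\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\prpref}[1]{Proposition~\ref{#1}}
\newcommand{\remref}[1]{Remark~\ref{#1}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
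\DeclareMathOperator{\cov}{cov}

\begin{document}
\maketitle

\section{Introduction}
\label{sec:intro}

The \emph{nearest neighbor rule} labels a point by copying the label of the
closest sample. It has no parameters and it forgets nothing, so for a given
pattern its accuracy is settled by where the samples lie.
Cover and Hart~\cite{cover-hart} analyzed it for independent and
identically distributed (iid) samples. For a noiseless pattern with a smooth
boundary in the $d$-dimensional cube, $n$ uniform iid samples give an error of
order $n^{-1/d}$. Precise asymptotics for Poisson samples are due to
Heveling and Reitzner~\cite{heveling} and to Reitzner et al.~\cite{rsz}.

Joseph, Abu Bakr and Lugo~\cite{jal} study a form of \emph{selective sampling}
in which each sample is picked from $\kappa$ fresh iid candidates by a
heuristic. Exactly one candidate is labeled and stored at every step. They
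prove convergence for three heuristics, two of which are designed to crowd the
samples around the boundary between the classes. They ask how much faster than
iid sampling such a process converges, and what other heuristics there are.

Later work has greatly extended the theory of convergence.
Dasgupta~\cite{dasgupta} studies how to make a selective sampler consistent.
Dasgupta and So~\cite{dasgupta-so-23,dasgupta-so-24} prove online consistency
for dominated sampling processes, which include those with bounded $\kappa$.
For boundaries of finite Minkowski content they bound the online mistake rate
of such a process by $n^{-1/(d+1)+o(1)}$. Kontorovich et al.~\cite{ksu} and
Rittler and Chaudhuri~\cite{rittler} obtain savings in labels for nearest
neighbor methods whose learners may pass over as many unlabeled points as they
like. If the classifier is unrestricted, optimal rates for smooth boundaries
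are given by Korostelev and Tsybakov~\cite{korostelev} for iid samples, and up
to logarithms by Castro and Nowak~\cite{castro} for freely placed queries.
To our knowledge, no heuristic with bounded $\kappa$ was known to improve on
the exponent $1/d$ of the nearest neighbor rule. One might expect that none
can, since a choice among $\kappa$ candidates raises the density of samples by
a factor of at most $\kappa$.

This paper determines the best possible exponent, which exceeds $1/d$ as soon
as there are two candidates. For boundaries with $s\geq2$ bounded derivatives
in dimension $d\geq2$, the worst-case expected error of the best heuristic is,
up to constant factors,
\begin{equation*}
  n^{-\frac{d-1+2k}{(d+1)(d-1+k)}}
  \qquad\textrm{where}\qquad
  k=\min\Bigl\{\kappa,\ 1+\frac{(s-1)(d+1)}{2}\Bigr\}.
\end{equation*}
For twice differentiable curves in the plane, this is $n^{-1/2}$ with one
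candidate, $n^{-5/9}$ with two, and $n^{-4/7}$ with three or any larger fixed
number. When $k=\kappa$, the lower bound holds for each individual pattern,
even if the heuristic knows the pattern in advance.

The improvement comes from keeping samples \emph{away} from the boundary.
We show that all three heuristics of \cite{jal} have error of order exactly
$n^{-1/d}$ for every fixed $\kappa$. Any heuristic with a better rate must
leave most of the boundary farther from the samples than iid sampling would.

Several ingredients have precedents. The use of two choices to avoid an
unwanted event goes back to Azar et al.~\cite{azar} and
Bohman and Frieze~\cite{bohman}. The VoroCrust meshing algorithm
\cite{vorocrust} reproduces a given surface by placing Voronoi sites on both
sides of a union of balls centered on it. We use a similar union of balls,
although our surface is unknown and our sites are random and irrevocable. The
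volumes of caps play the role that they have for random polytopes
\cite{barany}. Local polynomial approximation of a boundary and Assouad's
method for lower bounds are standard; see \cite{korostelev,castro}.

In \secref{sec:prelim} we fix the setting and explain where the exponent comes
from. The lower bounds and the optimal heuristic are in \secref{sec:heu}.
We close in \secref{sec:conc} with some remaining questions.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $d\geq2$, the domain is $X=[0,1]^d$ with the Euclidean metric and
Lebesgue measure $\mu$, and the \emph{true function} is $f:X\to\{0,1\}$.
The open ball of radius $r$ about $x$ is $B_r(x)$. Given samples
$Z_n=\{z_1,\ldots,z_n\}$, the \emph{prediction} $\zeta_n(x)$ is the value of
$f$ at a sample nearest to $x$. For an integer $\kappa\geq1$, step $t$ of the
process $\mathcal{S}(\kappa,\Phi)$ of \cite{jal} is as follows:
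\begin{enumerate}
\item Draw $\kappa$ \emph{candidates} independently from $\mu$.
\item Let $z_t$ be a candidate with the largest value of $\Phi$, breaking ties
  uniformly at random.
\item Reveal $f(z_t)$.
\end{enumerate}
The \emph{selection heuristic} $\Phi$ is any measurable real function of the
candidate, the list of earlier labeled samples, and an optional independent
random seed. (In \cite{jal} the earlier samples are passed as a set;
see \remref{rem:order}.) We measure its performance by
\begin{equation*}
  \err_n(f,\Phi)=\E\,\mu\{x\in X;\ \zeta_n(x)\neq f(x)\}.
\end{equation*}

Let $\cH_t$ be the history, consisting of the seed and the first $t$ samples.
If the set $A\subseteq X$ is determined by $\cH_{t-1}$, then
\begin{equation}
  \label{eq:basic}
  \mu(A)^\kappa\leq\Pr[z_t\in A\mid\cH_{t-1}]\leq\kappa\mu(A).
\end{equation}
If $B$ is another such set, and every value of $\Phi$ on $A$ is at least as
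large as every value on $B$, then
\begin{equation}
  \label{eq:prefer}
  \Pr[z_t\in A\mid\cH_{t-1}]\geq\mu(A)\mu(B)^{\kappa-1}.
\end{equation}
Indeed, when the $i$th candidate lies in $A$ and the others lie in $B$, it is
selected with probability at least $1/\kappa$; now sum over $i$.

Fix an integer $s\geq2$ and a number $L\geq1$. The class $\cF=\cF(s,L)$
consists of the indicator functions on $X$ of the sets $\{F>0\}$, where:
$F\in C^s(\R^d)$ has all partial derivatives of orders $1,\ldots,s$ bounded by
$L$; the \emph{boundary} $\Gamma=\{F=0\}$ is a nonempty subset of
$[1/4,3/4]^d$; and $|\nabla F|\geq1$ on $\Gamma$. We write $\sigma$ for
surface measure on $\Gamma$, $\nu=\nabla F/|\nabla F|$ for the unit normal,
$P_y$ for the orthogonal projection onto $\nu(y)^\perp$, and
$\Gamma^r=\{x\in X;\ \dist(x,\Gamma)\leq r\}$.

The letters $c$ and $C$ denote positive constants that may change from line to
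line. Unless stated otherwise, these constants and the meaning of
``large $n$'' depend only on $d,s,L,\kappa$.

Taylor's theorem and the implicit function theorem give positive constants
$r_0\leq1/8$, $\theta_0$ and $L'$ for which the following standard facts hold
throughout $\cF$. No constant in them depends on $\kappa$.
\begin{enumerate}
\item[(G1)] For $y\in\Gamma$, we have $F>0$ on the \emph{positive ball}
  $B_{r_0}(y+r_0\nu(y))$ and $F<0$ on the \emph{negative ball}
  $B_{r_0}(y-r_0\nu(y))$. Hence $|\nu(y)\cdot h|\leq|h|^2/(2r_0)$ whenever
  $y+h\in\Gamma$.
\item[(G2)] The map $(y,u)\mapsto y+u\nu(y)$ is injective on
  $\Gamma\times[-r_0,r_0]$, with Jacobian between $1/2$ and $2$. Moreover
  $c\leq\sigma(\Gamma)\leq C$, and for all $x$ and $r$ we have
  $\sigma(\Gamma\cap B_r(x))\leq Cr^{d-1}$ and $\mu(\Gamma^r)\leq Cr$.
\item[(G3)] Let $\cG$ be the set of $C^s$ functions $g$ on $[-r_0,r_0]^{d-1}$
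  with $|g|\leq r_0/2$ and all derivatives of orders $1,\ldots,s$ bounded by
  $L'$. Take orthonormal coordinates $(\xi,\eta)\in\R^{d-1}\times\R$ whose
  origin is within $\theta_0$ of some $y\in\Gamma$, and whose last basis vector
  is within $\theta_0$ of $\nu(y)$. Then the cube $[-r_0,r_0]^d$ in these
  coordinates lies in $X$, and on it $F$ has the sign of $\eta-g(\xi)$ for some
  $g\in\cG$. We call this cube a \emph{chart}.
\end{enumerate}

Finally, for real $k\geq1$ put
\begin{equation*}
  \alpha(k)=\frac{d-1+2k}{(d+1)(d-1+k)},
  \qquad
  \kappa^*=1+\frac{(s-1)(d+1)}{2}.
\end{equation*}
The function $\alpha$ increases strictly from $\alpha(1)=1/d$ toward
$2/(d+1)$. If $w=n^{-1/(d-1+k)}$, then
\begin{equation}
  \label{eq:exponent}
  n^{-\frac{2}{d+1}}\,w^{-\frac{d-1}{d+1}}
  =n^{-\alpha(k)}
  =w^{\frac{d-1+2k}{d+1}},
\end{equation}
and the last exponent equals $s$ when $k=\kappa^*$.

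\subsection{An empty margin may help greatly}
\label{sec:prelim:margin}

The following informal calculation is not used in the proofs, but it explains
them. Suppose $\Gamma$ is flat, and $n$ uniform samples are kept out of a strip
of half-width $w\geq n^{-1/d}$ about it. A ball of radius $w+\delta$ centered on
$\Gamma$ protrudes from the strip in two caps, each of volume about
$\delta^{(d+1)/2}w^{(d-1)/2}$. Both caps are likely to contain samples once
$\delta$ reaches the left side of \eqref{eq:exponent}. The predicted boundary
is then within about $\delta$ of the true one, so a wider strip gives a smaller
error.

Two things limit the width. First, about $nw^\kappa$ times all the candidates
fall in the strip and one must be stored. These samples fill the strip at scale
$w$ when $nw^\kappa$ reaches $w^{1-d}$, which suggests the exponent
$\alpha(\kappa)$. Second, a heuristic that stays at distance $w$ from $\Gamma$
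cannot locate it to better than $w^s$, which suggests the exponent
$\alpha(\kappa^*)$. To attain these rates a heuristic must also repair the
damage done by every sample that does enter the strip.

\section{Rates for selective sampling heuristics}
\label{sec:heu}

We first show that samples near the boundary limit the accuracy of the
prediction, whatever the heuristic. We apply this to the heuristics of
\cite{jal} and then to arbitrary heuristics. Last, we construct a heuristic
that meets the lower bounds.

\subsection{Samples near the boundary}
\label{sec:heu:near}

No constant in this subsection depends on $\kappa$. For the prediction to be
accurate near $y\in\Gamma$, two samples must be almost tied for nearest to $y$.
Our first lemma says that, for most $y$, such samples have almost the same
tangential position. The second shows that the later of the two must then have
hit a small target.

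\begin{lem}
  \label{lem:spread}
  Let $Z\subset X$ be finite and nonempty, and let $0<b\leq r_0/2$. For
  $y\in\Gamma$, let $\omega_b(y)$ be the largest value of $|P_y(p-q)|$ over all
  $p,q$ in
  \begin{equation*}
    Z(y)=\{z\in Z;\ |z-y|^2\leq\dist(y,Z)^2+b^2\}.
  \end{equation*}
  Then $\int_\Gamma\omega_b\,d\sigma\leq Cb$.
\end{lem}

\begin{proof}
  In a chart, write $y(\xi)=(\xi,g(\xi))$ and $Q=[-r_0/2,r_0/2]^{d-1}$. At most
  $C$ patches $y(Q)$ cover $\Gamma$, so it suffices to treat one. The function
  $\phi(\xi)=\dist(y(\xi),Z)^2$ is $C$-Lipschitz. Let $\xi\in Q$ and
  $p,q\in Z(y(\xi))$, and let $e_i$ be a coordinate vector of $\R^{d-1}$.
  Expanding the squared distances to $p$ and to $q$ gives
  \begin{align*}
    \phi(\xi+be_i)&\leq\phi(\xi)+2b\,(y(\xi)-p)\cdot\partial_iy(\xi)+Cb^2,\\
    \phi(\xi-be_i)&\leq\phi(\xi)-2b\,(y(\xi)-q)\cdot\partial_iy(\xi)+Cb^2.
  \end{align*}
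  We add these inequalities and use the symmetry between $p$ and $q$ to obtain
  \begin{equation*}
    2b\,|(p-q)\cdot\partial_iy(\xi)|
    \leq2\phi(\xi)-\phi(\xi+be_i)-\phi(\xi-be_i)+Cb^2.
  \end{equation*}
  The right side does not involve $p$ or $q$, and its integral over $Q$ is at
  most $Cb^2$. Indeed, the second difference telescopes to integrals of first
  differences, of size at most $Cb$, over two slabs of width $b$.
  The vectors $\partial_iy(\xi)$ are a basis of the tangent space with Gram
  matrix at least the identity, so
  $|P_y(p-q)|\leq\sum_i|(p-q)\cdot\partial_iy(\xi)|$. Since
  $d\sigma\leq C\,d\xi$, the lemma follows.
\end{proof}

\begin{lem}
  \label{lem:target}
  Let $y\in\Gamma$, $p\in\R^d$ and $b>0$, and let $I$ be a compact interval.
  The set of points $q$ such that $|P_y(q-p)|\leq b$ and
  \begin{equation*}
    |q-y-u\nu(y)|=|p-y-u\nu(y)|\quad\textrm{for some }u\in I
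  \end{equation*}
  has volume at most $Cb^{d-1}|I|$.
\end{lem}

\begin{proof}
  Choose coordinates with origin $y$ and last basis vector $\nu(y)$. Write
  $p=(p',p_d)$ and $q=(p'+re,q_d)$, where $e\in\R^{d-1}$ is a unit vector and
  $0\leq r\leq b$. The condition on $q$ becomes
  \begin{equation*}
    q_d=u\pm\sqrt{H(r,u)},\qquad
    H(r,u)=(p_d-u)^2+|p'|^2-|p'+re|^2.
  \end{equation*}
  For fixed $r$ and $e$, the function $H$ vanishes for at most two values of
  $u$. Differentiating in $u$, we see that the possible values of $q_d$ form a
  set of length at most
  \begin{equation*}
    2\int_{\{u\in I;\ H(r,u)>0\}}
    \Bigl(1+\frac{|p_d-u|}{\sqrt{H(r,u)}}\Bigr)\,du.
  \end{equation*}
  Now fix $e$ and $u\neq p_d$, and let $R$ be the supremum of the $r\in[0,b]$
  with $H(r,u)>0$. Since $H$ is concave in $r$, we have
  $H(r,u)\geq(1-r/R)(p_d-u)^2$ on $[0,R]$. Therefore
  \begin{equation*}
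    \int_0^R\Bigl(1+\frac{|p_d-u|}{\sqrt{H(r,u)}}\Bigr)r^{d-2}\,dr
    \leq b^{d-2}\int_0^R\bigl(1+(1-r/R)^{-1/2}\bigr)\,dr
    \leq3b^{d-1}.
  \end{equation*}
  Integration over $u$ and $e$ completes the proof.
\end{proof}

Define the \emph{coverage} of the boundary at scale $w$ by
\begin{equation*}
  \cov_n(w)=\E\,\sigma\{y\in\Gamma;\ \dist(y,Z_n)\leq w\}.
\end{equation*}

\begin{prp}
  \label{prp:coverage}
  For every $\gamma>0$ there is $c_\gamma>0$, depending only on $\gamma,d,s,L$,
  with the following property. For any $f\in\cF$, any process
  $\mathcal{S}(\kappa,\Phi)$, any $n$, and any $0<w\leq r_0/6$, if
  $\cov_n(w)\geq\gamma$ then
  \begin{equation*}
    \err_n(f,\Phi)\geq c_\gamma
    \min\Bigl\{w,\ (\kappa n)^{-\frac{2}{d+1}}w^{-\frac{d-1}{d+1}}\Bigr\}.
  \end{equation*}
\end{prp}

\begin{proof}
  Let $0<\epsilon\leq w$ and $b=\sqrt{8\epsilon w}\leq r_0/2$. By
  \lemref{lem:spread} with $Z=Z_n$, there is $M=M(\gamma,d,s,L)$ such that
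  $\sigma\{\omega_b>Mb\}\leq\gamma/3$ always. Let
  $N_y=\{y+u\nu(y);\ |u|\leq\epsilon\}$. Call $y$ \emph{matched} if some point
  of $N_y$ has two distinct nearest samples $p,q\in Z_n$ with
  $|P_y(p-q)|\leq Mb$.

  Fix $y\in\Gamma$ and $2\leq t\leq n$. For $p\in Z_{t-1}$, let $I_p$ be the
  interval of those $u\in[-\epsilon,\epsilon]$ for which $p$ is a point of
  $Z_{t-1}$ nearest to $y+u\nu(y)$. By \eqref{eq:basic}, almost surely no two
  samples have the same coordinate along $\nu(y)$. Two of the intervals then
  share at most one point, so their lengths sum to $2\epsilon$. If $y$ is
  matched by a pair whose later member is $z_t$, then $z_t$ lies in the set
  that \lemref{lem:target} associates with $p$, $Mb$ and $I_p$, for some
  $p\in Z_{t-1}$. The union of these sets is determined by $\cH_{t-1}$ and has
  volume at most $C\epsilon(Mb)^{d-1}$. Summing \eqref{eq:basic} over $t$ gives
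  \begin{equation*}
    \Pr[y\textrm{ is matched}]
    \leq CM^{d-1}\kappa n\,\epsilon^{\frac{d+1}{2}}w^{\frac{d-1}{2}}.
  \end{equation*}
  Take $\epsilon$ to be a small constant multiple of the minimum in the
  statement, so that the matched points have expected area at most $\gamma/3$.

  There remains an expected area of at least $\gamma/3$ of unmatched points $y$
  with $\dist(y,Z_n)\leq w$ and $\omega_b(y)\leq Mb$. Consider such a $y$.
  A sample nearest to a point of $N_y$ is within $\dist(y,Z_n)+2\epsilon$ of
  $y$. It therefore belongs to $Z(y)$, because $4\epsilon w+4\epsilon^2\leq b^2$.
  If a point of $N_y$ had two nearest samples, $y$ would thus be matched. So
  every point of $N_y$ has a unique nearest sample, and by connectedness it is
  the same sample throughout. Hence $\zeta_n$ is constant on $N_y$ and wrong on
  half of it. By (G2), $\err_n(f,\Phi)\geq\gamma\epsilon/6$.
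\end{proof}

\begin{rem}
  \label{rem:avoid}
  Fix $\kappa$ and suppose $\err_n(f,\Phi)=o(n^{-1/d})$. The proposition implies
  that $\cov_n(Mn^{-1/d})\to0$ for every $M$. In this sense, avoiding the
  boundary is the only way to improve the order of the error.
\end{rem}

\subsection{Distance to sample set and non-modal count}
\label{sec:heu:old}

We recall the heuristics of \cite{jal}. The \emph{distance to sample set} is
$\Phi(x)=\dist(x,Z_{t-1})$. The \emph{non-modal count} is the number of
neighbors of $x$ in $Z_{t-1}$, less the frequency of their most common label.
The neighbors are either the $K$ nearest samples, for a fixed $K\geq2$, or the
\emph{Voronoi neighbors}. The latter are the samples $z$ for which some
$o\in X$ has $|x-o|<|z-o|=\dist(o,Z_{t-1})$. Constants in this subsection may
also depend on $K$.

\begin{thm}
  \label{thm:old}
  Let $\kappa\geq1$, and let $\Phi$ be any of these three heuristics. For every
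  $f\in\cF$ and all large $n$,
  \begin{equation*}
    cn^{-1/d}\leq\err_n(f,\Phi)\leq Cn^{-1/d}.
  \end{equation*}
\end{thm}

\begin{proof}
  Let $w=Mn^{-1/d}$ for a large constant $M$. We claim that there is an event,
  determined by $\cH_{\lfloor n/2\rfloor}$ and of probability at least
  $1-Ce^{-cn}$, on which the following holds at every step $t>n/2$. There is a
  set $B$ with $\mu(B)\geq1/2$ such that $\Phi(x)\geq\sup_B\Phi$ whenever
  $\dist(x,Z_{t-1})>w$.

  For the distance heuristic, take $B=\{x\in X;\ \dist(x,Z_{t-1})\leq w\}$,
  which grows with $t$. While $\mu(B)<1/2$, the next sample falls outside $B$
  with probability at least $1/2$. By packing, this can happen at most
  $Cw^{-d}=CM^{-d}n$ times. For large $M$, the claim follows from the Chernoff
  bound.

  For the non-modal count, fix a constant $h$ with $\mu(\Gamma^{2h})\leq1/2$, and
  partition $X$ into equal cubes of diameter at most $h$. By \eqref{eq:basic},
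  with probability at least $1-Ce^{-cn}$ each cube holds at least $K$ samples
  after $\lfloor n/2\rfloor$ steps. From then on, the neighbors of either kind
  of any $x$ are within $2h$ of $x$. So the nonnegative function $\Phi$ vanishes
  on $B=X-\Gamma^{2h}$, which proves the claim.

  Let $x\in X$ and $w\leq r\leq\sqrt d$. On the event of the claim, as long as
  $\dist(x,Z_{t-1})>2r$, inequality \eqref{eq:prefer} shows that a step $t>n/2$
  puts a sample in $B_r(x)$ with probability at least $cr^d$. Thus
  \begin{equation*}
    \Pr[\dist(x,Z_n)>2r]\leq Ce^{-cnr^d},
  \end{equation*}
  and after enlarging $C$ this holds for every $r>0$. A point $x$ can be
  misclassified only if $\dist(x,Z_n)\geq\dist(x,\Gamma)$. Integrating over $x$
  and using $\mu(\Gamma^r)\leq Cr$ gives the upper bound. The same tail estimate
  gives $\cov_n(Cn^{-1/d})\geq\sigma(\Gamma)/2$, so the lower bound follows from
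  \prpref{prp:coverage} and \eqref{eq:exponent} with $k=1$.
\end{proof}

\subsection{Arbitrary heuristics}
\label{sec:heu:lower}

We now prove that the two obstacles described in \secref{sec:prelim:margin}
apply to every heuristic.

\begin{thm}
  \label{thm:forced}
  For every $\kappa\geq1$, every $f\in\cF$, every heuristic $\Phi$, and all
  large $n$,
  \begin{equation*}
    \err_n(f,\Phi)\geq cn^{-\alpha(\kappa)}.
  \end{equation*}
\end{thm}

\begin{proof}
  Let $w=Mn^{-1/(d-1+\kappa)}$ for a large constant $M$, and define the
  decreasing sequences of sets
  \begin{equation*}
    A_t=\{x\in\Gamma^w;\ \dist(x,Z_t)>w\},\qquad
    U_t=\{y\in\Gamma;\ \dist(y,Z_t)>2w\}.
  \end{equation*}
  By (G2), $\mu(A_t)\geq w\sigma(U_t)$. The samples with $z_t\in A_{t-1}$ are
  $w$-separated points of $\Gamma^w$, so there are at most $Cw^{1-d}$ of them.
  By \eqref{eq:basic} and Jensen's inequality,
  \begin{equation*}
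    Cw^{1-d}\geq\sum_{t=1}^n\Pr[z_t\in A_{t-1}]
    \geq nw^\kappa\bigl(\E\,\sigma(U_n)\bigr)^\kappa.
  \end{equation*}
  For large $M$ this gives $\E\,\sigma(U_n)\leq\sigma(\Gamma)/2$, that is,
  $\cov_n(2w)\geq\sigma(\Gamma)/2$. Now apply \prpref{prp:coverage} and
  \eqref{eq:exponent}.
\end{proof}

\begin{thm}
  \label{thm:unknown}
  There is $L_0=L_0(d,s)$ such that, if $L\geq L_0$, then for every
  $\kappa\geq1$, every heuristic $\Phi$, and all large $n$,
  \begin{equation*}
    \sup_{f\in\cF}\err_n(f,\Phi)\geq c\,(\kappa n)^{-\alpha(\kappa^*)},
    \qquad
    \alpha(\kappa^*)=\frac{2s}{s(d+1)+d-1}.
  \end{equation*}
  Neither $c$ nor the threshold for $n$ depends on $\kappa$.
\end{thm}

\begin{proof}
  Fix a smooth function $F_0$ with bounded derivatives whose zero set lies in
  $(1/4,3/4)^d$, with $|\nabla F_0|\geq2$ there, and such that
  $F_0(x)=2(x_d-1/2)$ on a small cube $Q$ about the center of $X$. For example,
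  smoothly truncate twice the signed distance to a smooth body with a flat face.

  Let $w=(\kappa n)^{-1/(d-1+\kappa^*)}$. Choose $m\geq cw^{1-d}$ disjoint balls
  $B_w(x_i)\subseteq Q$ centered on $\{x_d=1/2\}$. Let $\psi$ be a fixed smooth
  function supported in $B_1(0)$ and equal to one on $B_{1/2}(0)$. For
  $\tau\in\{-1,1\}^m$, put
  \begin{equation*}
    F_\tau(x)=F_0(x)+w^s\sum_{i=1}^m\tau_i\,\psi\Bigl(\frac{x-x_i}{w}\Bigr).
  \end{equation*}
  The derivatives of $F_\tau$ up to order $s$ are bounded by some $L_0(d,s)$,
  and $\partial_dF_\tau\geq2-Cw^{s-1}\geq1$ on $Q$ for large $n$. So $F_\tau$
  defines a function $f_\tau\in\cF$. Its boundary has area at least $cw^{d-1}$
  in each of the balls. Flipping $\tau_i$ changes $f_\tau$ only inside
  $B_w(x_i)$, and changes it on a set of measure at least $cw^{s+d-1}$.

  Choose $\tau$ uniformly, and let $m_0$ be the number of balls that contain no
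  point of $Z_n$. For two vectors that differ only in $\tau_i$, run the two
  processes with the same seed, candidates and tie-breaking. They coincide until
  a sample falls in $B_w(x_i)$. If none has done so by step $n$, they make the
  same prediction, and their errors within that ball sum to at least
  $cw^{s+d-1}$. Hence the average of $\err_n(f_\tau,\Phi)$ over $\tau$ is at
  least $cw^{s+d-1}\,\E m_0$. If $\E m_0\geq m/2$, this is at least $cw^s$.

  Otherwise there is a $\tau$ for which the expected number of occupied balls is
  at least $m/2$. For this $f_\tau$ we have $\cov_n(2w)\geq c$. Then
  \prpref{prp:coverage}, together with \eqref{eq:exponent} for $\kappa n$ in
  place of $n$, again gives an error of at least $cw^s$. Finally,
  $w^s=(\kappa n)^{-\alpha(\kappa^*)}$.
\end{proof}

\begin{rem}
  \label{rem:schedule}
  Suppose step $t$ has $\kappa(t)$ candidates, as \cite{jal} allows. The proofs
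  of \prpref{prp:coverage} and \thmref{thm:unknown} are unchanged, with
  $\sum_{t\leq n}\kappa(t)$ in place of $\kappa n$. So no schedule with
  $\kappa(t)=t^{o(1)}$ has a worst-case exponent larger than $\alpha(\kappa^*)$.
  This includes the slowly growing schedule suggested in \cite[Remark 2]{jal}.
\end{rem}

\subsection{The moat heuristic}
\label{sec:heu:moat}

Let $\kappa\geq2$, and set
\begin{equation*}
  k=\min\{\kappa,\kappa^*\},\qquad
  \lambda=d-1+k,\qquad
  \beta=\frac{d-1+2k}{d+1}.
\end{equation*}
Then $k\geq2$, $\lambda\geq3$, $1<\beta\leq s$, $\beta<k$, and
$\alpha(k)=\beta/\lambda$. At time $n$ our heuristic will maintain an empty
region of width about $w=n^{-1/\lambda}$ around $\Gamma$. It can afford about
$w^{1-d}$ intrusions into this region, and with them it must locate $\Gamma$ to
within $w^\beta$. We deal with that task first.

\subsubsection{Locating the boundary}
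\label{sec:heu:moat:tests}

A \emph{test} is a Borel subset of $X$. An \emph{answer} to a test is the value
of $f$ at an arbitrary point of it.

\begin{lem}
  \label{lem:tests}
  There is a procedure that, in stages $j=0,1,2,\ldots$, names some tests,
  receives an answer to each, and outputs a compact set $\Gamma_j\subseteq X$.
  Its actions depend only on $d,s,L,\beta$ and the answers so far. For every
  $f\in\cF$:
  \begin{enumerate}
  \item stage $j$ has at most $C2^{j(d-1)}$ tests, each of measure at least
    $c2^{-j(d-1+\beta)}$;
  \item for every $y\in\Gamma$, some test of stage $j$ is contained in
    $B_{C2^{-j}}(y)$; and
  \item the Hausdorff distance between $\Gamma_j$ and $\Gamma$ is at most
    $a_j=C_02^{-j\beta}$, for a constant $C_0$.
  \end{enumerate}
\end{lem}

\begin{proof}
  Let $C_1$ be such that, on any cube of side $\ell$, the difference of two
  members of $\cG$ is within $C_1\ell^s$ of a polynomial of degree less than
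  $s$. Fix an integer $A\geq2^s(4C_1+4)$. Put $\ell_j=2r_02^{-j-j_0}$ and
  $\delta_j=\ell_j^\beta$, where the integer $j_0\geq0$ is large enough that
  $(A+1)\delta_0\leq r_0/2$.

  The tests of stage $0$ are the cells of a grid on $X$ of small constant mesh
  $h$. Choose any $\tilde f\in\cF$ that could have produced the answers, with
  boundary $\tilde\Gamma$ and normal $\tilde\nu$. There is no cell on which $f$
  and $\tilde f$ are constant and different. The two balls of (G1) at a point of
  either boundary contain whole cells within $Ch$ of that point. It follows that
  $\Gamma$ and $\tilde\Gamma$ are at Hausdorff distance at most $Ch$. Moreover,
  if $y\in\Gamma$ and $\tilde y\in\tilde\Gamma$ are within $Ch$, then
  $|\nu(y)-\tilde\nu(\tilde y)|\leq\theta_0$ for small $h$. Otherwise the
  positive ball of $f$ at $y$ and the negative ball of $\tilde f$ at $\tilde y$
  would have centers within $r_0(4-\theta_0^2)^{1/2}+Ch$, and would share a cell.

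  Take a maximal $r_0/2$-separated subset of $\tilde\Gamma$. About each of its
  points, place a cube of side $2r_0$ with last basis vector $\tilde\nu$. For
  small $h$ these cubes cover $\Gamma$, and by (G3) they are charts for both $f$
  and $\tilde f$. There are at most $C$ of them. In each one, let $g$ and $g_0$
  be the members of $\cG$ that describe $f$ and $\tilde f$. The region between
  their Lipschitz graphs contains no cell, so $\|g-g_0\|_\infty\leq Ch$. We fix
  $h$ small enough that this is at most $A\delta_0$.

  Suppose that after stage $j$ we hold, in each chart, some $g_j\in\cG$ with
  $\|g-g_j\|_\infty\leq A\delta_j$. Divide the base of the chart into cubes of
  side $\ell_j$, and each of these into $M^{d-1}$ equal subcubes. Since
  $\beta\leq s$, on each cube $g-g_j$ is within $C_1\delta_j$ of a polynomial of
  degree less than $s$. That polynomial is bounded by $(A+C_1)\delta_j$. By the
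  equivalence of norms on such polynomials, it varies by at most $\delta_j$ on
  each subcube if the constant $M$ is large. So $g-g_j$ varies by at most
  $(2C_1+1)\delta_j$ on each subcube $S$. The tests of stage $j+1$ are the sets
  \begin{equation*}
    \{(\xi,\eta);\ \xi\in S,\ i\delta_j<\eta-g_j(\xi)<(i+1)\delta_j\},
    \qquad -A-1\leq i\leq A,
  \end{equation*}
  for all charts and all subcubes $S$. They lie in their charts and satisfy the
  first two assertions.

  Over $S$, the lowest test has answer $0$ and the highest has answer $1$. So
  there is an $i_S$ such that test $i_S-1$ has answer $0$ and test $i_S$ has
  answer $1$. Then $g-g_j$ exceeds $(i_S-1)\delta_j$ somewhere on $S$, and is
  less than $(i_S+1)\delta_j$ somewhere on $S$. Consequently
  \begin{equation*}
    |g-g_j-i_S\delta_j|\leq(2C_1+2)\delta_j\quad\textrm{on }S.
  \end{equation*}
  Let $g_{j+1}$ be any member of $\cG$ that satisfies all these inequalities in
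  place of $g$. Then $\|g-g_{j+1}\|_\infty\leq(4C_1+4)\delta_j\leq A\delta_{j+1}$,
  which continues the induction. We let $\Gamma_j$ be the union of the graphs of
  $g_j$ over the charts.
\end{proof}

Each stage has only finitely many possible lists of answers, so the choices in
this proof raise no question of measurability.

\subsubsection{Anchors and moats}
\label{sec:heu:moat:anchors}

Let $m_j=\lceil C2^{j(d-1)}\rceil$ bound the number of tests in stage $j$, and
put $n_j=2^{j\lambda}$. Replace each test of stage $j$ by a Borel subset of
measure exactly
\begin{equation*}
  v_j=c2^{-j\max\{k,\,d-1+\beta\}}.
\end{equation*}
An answer to the subset is an answer to the original test. Because $\beta<k$
and $d\geq2$, the product $n_jv_j$ grows exponentially in $j$.

The $i$th test of stage $j$ \emph{opens} at the first step $t\geq n_j(1+i/m_j)$
before which all earlier stages have finished. It stays open until a sample
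falls in it, and the label of that sample is its answer. A stage
\emph{finishes} when all its tests are answered. Let $O_t$ be the union of the
tests that are open at step $t$.

Certain samples will be called \emph{anchors}; those among the first $t$
samples form the set $\cA_t$. If $J$ is the last stage that finished before
step $t$, the \emph{moat} at step $t$ is
\begin{equation}
  \label{eq:moat}
  V_t=\Bigl\{x\in X;\ |x-\hat y|<\tfrac12\dist(\hat y,\cA_{t-1})+2a_J
  \textrm{ for some }\hat y\in\Gamma_J\Bigr\}.
\end{equation}
If no stage has finished, $V_t=X$. The \emph{moat heuristic} is
\begin{equation}
  \label{eq:phi}
  \Phi(x)=
  \begin{cases}
    0,&\textrm{if }x\in V_t-O_t,\\
    1,&\textrm{otherwise,}
  \end{cases}
\end{equation}
and $z_t$ is an anchor if and only if $z_t\in V_t\cup O_t$. In particular $z_1$
is an anchor. By \eqref{eq:prefer} with $B=X$, a set $A$ on which $\Phi=1$
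receives the next sample with probability at least $\mu(A)$.

An intruding sample thus narrows the moat on \emph{both} sides of $\Gamma$.
Later samples fill the space that is released, and this restores the balance
between the two classes. We begin the analysis by showing that anchors are
rare. For $t\geq n_1$, let $j$ be the index with $n_j\leq t<n_{j+1}$, and let
$G_t$ be the event that stage $j-1$ finishes before step $n_j$. This event is
determined by $\cH_{t-1}$. Put $w_t=t^{-1/\lambda}$, so that
$2^{-j-1}<w_t\leq2^{-j}$.

\begin{lem}
  \label{lem:schedule}
  For $t\geq n_1$, the event $G_t$ has probability at least $1-C/t$. On $G_t$,
  every point of $\Gamma$ is within $Cw_t$ of $\cA_{t-1}$, and at every step
  $t'\geq t$ we have $a_J\leq Cw_t^\beta$ and $V_{t'}\subseteq\Gamma^{Cw_t}$.
  Furthermore, for all $t\geq1$,
  \begin{equation*}
    \Pr[z_t\textrm{ is an anchor}]\leq Ct^{-k/\lambda}.
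  \end{equation*}
\end{lem}

\begin{proof}
  Let $T_l$ be the step at which stage $l$ finishes, with $T_{-1}=0$. Let $W_l$
  be the largest number of steps for which a test of stage $l$ is open. Then
  $T_l\leq\max\{T_{l-1},2n_l\}+W_l$, and therefore
  \begin{equation*}
    T_{j-1}\leq2n_{j-1}+\sum_{l<j}W_l\leq\frac{n_j}{4}+\sum_{l<j}W_l.
  \end{equation*}
  So $G_t$ holds unless $W_l>n_j/(2j)$ for some $l<j$. An open test of such a
  stage is answered with probability at least $v_l\geq v_j$ at each step. The
  probability that $G_t$ fails is thus at most
  $jm_j\exp(-v_j\lfloor n_j/(2j)\rfloor)\leq C/t$. The assertions that hold on
  $G_t$ follow from \lemref{lem:tests} and \eqref{eq:moat}, since $J\geq j-1$
  and every answered test contains an anchor.

  For the last assertion we may assume $t\geq n_1$. The sample $z_t$ lies in
  $V_t-O_t$ only if all the candidates do. On $G_t$, this has conditional
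  probability at most $Cw_t^\kappa\leq Cw_t^k$. Also on $G_t$, only tests of
  stage $j$ can be open at step $t$, and the $i$th of them opens at step
  $t_i=\lceil n_j(1+i/m_j)\rceil$. By \eqref{eq:basic},
  \begin{equation*}
    \Pr[G_t\textrm{ and }z_t\in O_t]
    \leq\sum_{i:\,t_i\leq t}\kappa v_j(1-v_j)^{t-t_i}
    \leq C\Bigl(v_j+\frac{m_j}{n_j}\Bigr)\leq Cw_t^k.
  \end{equation*}
  In the middle step we summed a geometric series, as the $t_i$ are an
  arithmetic progression of difference $n_j/m_j$ up to rounding. Finally,
  $1/t\leq w_t^k=t^{-k/\lambda}$.
\end{proof}

For $y\in\Gamma$, put $\rho_n(y)=\frac12\dist(y,\cA_n)$ and define the cones
\begin{equation*}
  \cK_\pm(y)=\{y+h;\ h\neq0,\ \pm\nu(y)\cdot h\geq|h|/2\}.
\end{equation*}
The next lemma shows that the ball of radius $\rho_n(y)$ about $y$ is empty,
and that there is room for samples just outside it in each cone.

\begin{lem}
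  \label{lem:room}
  Let $y\in\Gamma$.
  \begin{enumerate}
  \item For all $n\geq1$ we have $\dist(y,Z_n)\geq\rho_n(y)$.
  \item Let $p\in X$ and $0<r\leq r_0/3$, with $|y-p|\leq r$. There are points
    $o_\pm$ at distance $r$ from $y$, depending only on $y,\nu(y),p,r$, such
    that $B_{r/2}(o_\pm)\subseteq\cK_\pm(y)$. The balls $B_{r/2-4a_J}(o_\pm)$
    are disjoint from $V_t$ at every step $t$ for which $p\in\cA_{t-1}$ and some
    stage has finished.
  \end{enumerate}
\end{lem}

\begin{proof}
  An anchor is at distance at least $2\rho_n(y)$ from $y$. If $z_t$ is not an
  anchor, where $t\leq n$, then $z_t\notin V_t$. Taking $\hat y\in\Gamma_J$
  within $a_J$ of $y$, we get
  \begin{equation*}
    |z_t-y|\geq\tfrac12\dist(\hat y,\cA_{t-1})+a_J
    \geq\rho_{t-1}(y)\geq\rho_n(y).
  \end{equation*}
  This proves the first assertion.

  For the second, let $o_\pm$ be the two points at distance $r$ from $y$ on the
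  line through $(y+p)/2$ in the direction $\nu=\nu(y)$. The tangential part of
  $o_\pm-y$ has length at most $r/2$, so $o_\pm-y$ makes an angle of at most
  $\pi/6$ with $\pm\nu$. Seen from $y$, the ball $B_{r/2}(o_\pm)$ has angular
  radius $\pi/6$. It therefore lies in $\cK_\pm(y)$.

  For either point write $o-y=(p-y)/2+\theta\nu$, where $|\theta|\leq3r/2$. If
  $y'=y+h\in\Gamma$, then $|2\theta\,\nu\cdot h|\leq|h|^2/2$ by (G1). Hence
  \begin{align*}
    |o-y'|^2
    &=r^2+(y-p)\cdot h-2\theta\,\nu\cdot h+|h|^2\\
    &\geq r^2+(y-p)\cdot h+\tfrac12|h|^2\\
    &\geq\tfrac12r^2+\tfrac12|y'-p|^2
    \geq\bigl(\tfrac12r+\tfrac12|y'-p|\bigr)^2.
  \end{align*}
  So every $x\in B_{r/2-4a_J}(o)$ satisfies $|x-y'|>\frac12|y'-p|+4a_J$ for all
  $y'\in\Gamma$. On the other hand, if $x\in V_t$ and $p\in\cA_{t-1}$, then
  \eqref{eq:moat} and \lemref{lem:tests} give some $y'\in\Gamma$ with
  $|x-y'|<\frac12|y'-p|+\frac72a_J$.
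\end{proof}

Let $D_n(y)$ be the least radius within which both cones at $y$ contain a
sample; that is,
\begin{equation*}
  D_n(y)=\max_{\pm}\dist\bigl(y,Z_n\cap\cK_\pm(y)\bigr).
\end{equation*}
The error near $y$ is controlled by the gap $D_n(y)-\rho_n(y)$.

\begin{lem}
  \label{lem:balance}
  Let $y$ be a point of $\Gamma$ nearest to $x\in X$. If $D_n(y)\leq r_0/2$ and
  $|x-y|>4(D_n(y)-\rho_n(y))$, then $\zeta_n(x)=f(x)$.
\end{lem}

\begin{proof}
  Abbreviate $D=D_n(y)$, $\rho=\rho_n(y)$ and $\nu=\nu(y)$. By symmetry assume
  $x=y+u\nu$ with $u>0$, so that $F>0$ on $B_u(x)$. Let $z=y+h$ be a sample in
  $\cK_+(y)$ with $|h|\leq D$. It lies in the positive ball at $y$. If
  $u\geq r_0$, that ball is contained in $B_u(x)$, and we are done.

  Suppose $u<r_0$, and let $q=y+h'$ be any sample with label $0$. It lies outside
  the positive ball, so $2\nu\cdot h'\leq|h'|^2/r_0$. By \lemref{lem:room},
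  $|h'|\geq\rho$ and $\rho\leq|h|\leq r_0/2$. Therefore
  \begin{align*}
    |q-x|^2-u^2&\geq|h'|^2(1-u/r_0)\geq\rho^2-u|h|/2,\\
    |z-x|^2-u^2&\leq|h|^2-u|h|\leq\rho^2+2|h|(D-\rho)-u|h|.
  \end{align*}
  Since $u>4(D-\rho)$, the sample $z$ is strictly closer to $x$ than $q$ is.
\end{proof}

\begin{thm}
  \label{thm:moat}
  Let $\kappa\geq2$, and let $\Phi$ be defined by \eqref{eq:phi}. For every
  $f\in\cF$ and every $n\geq1$,
  \begin{equation*}
    \err_n(f,\Phi)\leq Cn^{-\alpha(\min\{\kappa,\kappa^*\})}.
  \end{equation*}
\end{thm}

\begin{proof}
  We may assume that $n$ is large. Put $w=n^{-1/\lambda}$,
  $t_0=\lceil n/2\rceil$ and $G=G_{t_0}$. By \lemref{lem:schedule} there is a
  constant $C_1$ such that, on $G$, every point of $\Gamma$ is within $C_1w$ of
  $\cA_n$, and at all steps $t\geq t_0$ we have $V_t\subseteq\Gamma^{C_1w}$ and
  $a_J\leq a$, where $a=C_1w^\beta$.

  Partition $X$ into equal cubes of side between $w/2$ and $w$. Let $G'$ be the
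  event that $G$ holds and that every cube disjoint from $\Gamma^{C_1w}$ meets
  $Z_n$. On $G$ we have $\Phi=1$ on those cubes from step $t_0$ onward. Since
  $nw^d=w^{1-k}$, the probability that $G'$ fails is at most
  $C/n+Cw^{-d}\exp(-cnw^d)\leq C/n$. By considering the cubes that contain the
  points $y\pm(C_1+3\sqrt d)w\nu(y)$, we see that on $G'$,
  \begin{equation*}
    D_n(y)\leq\bar w\quad\textrm{for all }y\in\Gamma,
    \qquad\textrm{where }\bar w=(C_1+4\sqrt d)w.
  \end{equation*}
  For large $n$ we have $\bar w\leq r_0/4$. By \lemref{lem:balance} and (G2), on
  $G'$ the misclassified set has measure at most
  $16\int_\Gamma(D_n-\rho_n)\,d\sigma$.

  We charge the gap at $y$ to the anchor nearest to $y$. Let
  $E_t(y)=\max\{0,D_n(y)-\frac12|y-z_t|\}$ on $G'$, and $E_t(y)=0$ otherwise.
  Then $E_t(y)\leq\bar w$, and
  \begin{equation}
    \label{eq:charge}
    \err_n(f,\Phi)\leq\frac Cn+16\sum_{t=1}^n
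    \E\Bigl[\mathbf{1}\{z_t\in\cA_t\}
    \int_{\Gamma\cap B_{\bar w}(z_t)}E_t(y)\,d\sigma(y)\Bigr].
  \end{equation}

  Condition on $\cH_t$, and suppose that $p=z_t$ is an anchor. Fix $y\in\Gamma$
  with $0<\ell<\bar w$, where $\ell=|y-p|$. For $16a\leq\delta\leq\bar w$, apply
  \lemref{lem:room} with $r=\max\{\ell,\delta\}$, and form the lenses
  \begin{equation*}
    \Lambda_\pm=B_{r/2-\delta/4}(o_\pm)\cap B_{r/2+\delta/2}(y)
    \subseteq X\cap\cK_\pm(y).
  \end{equation*}
  Both radii are at least $r/4$, and their sum exceeds $|o_\pm-y|$ by
  $\delta/4$. So each lens contains a cylinder of height $\delta/8$ and radius
  $c\sqrt{\delta r}$, and
  \begin{equation*}
    \mu(\Lambda_\pm)\geq c\,\delta^{\frac{d+1}{2}}\ell^{\frac{d-1}{2}}.
  \end{equation*}
  Points of either lens are within $r/2+\delta/2\leq\ell/2+\delta$ of $y$.
  Hence $E_t(y)>\delta$ requires that $G$ holds and that one of the lenses
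  contains no point of $Z_n$.

  On $G$, \lemref{lem:room} shows that $\Phi=1$ on both lenses at every step
  $t'$ with $\max\{t,t_0-1\}<t'\leq n$. There are at least $(n-t)/2$ such steps,
  and $G$ is determined before the first of them. It follows that
  \begin{equation*}
    \Pr[E_t(y)>\delta\mid\cH_t]
    \leq C\exp\Bigl(-c\,(n-t+1)\,\delta^{\frac{d+1}{2}}\ell^{\frac{d-1}{2}}\Bigr).
  \end{equation*}
  Here the change from $n-t$ to $n-t+1$ costs only a constant factor, because
  $\delta,\ell\leq1$. Integrating over $\delta$ gives
  \begin{equation*}
    \E[E_t(y)\mid\cH_t]
    \leq16a+C(n-t+1)^{-\frac{2}{d+1}}|y-p|^{-\frac{d-1}{d+1}}.
  \end{equation*}

  We integrate this over $\Gamma\cap B_{\bar w}(p)$, applying the area bound of
  (G2) on dyadic annuli about $p$. With \eqref{eq:charge} and
  \lemref{lem:schedule}, we obtain
  \begin{equation*}
    \err_n(f,\Phi)\leq\frac Cn+Cw^{d-1}\sum_{t=1}^nt^{-k/\lambda}
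    \Bigl(w^\beta+(n-t+1)^{-\frac{2}{d+1}}w^{-\frac{d-1}{d+1}}\Bigr).
  \end{equation*}
  Both $k/\lambda$ and $2/(d+1)$ are less than one, and
  $n^{1-k/\lambda}=w^{1-d}$. Splitting the sum at $n/2$ shows that the right side
  is at most
  \begin{equation*}
    \frac Cn+Cw^\beta+Cn^{-\frac{2}{d+1}}w^{-\frac{d-1}{d+1}}.
  \end{equation*}
  By \eqref{eq:exponent}, this is at most $Cn^{-\alpha(k)}$.
\end{proof}

\begin{cor}
  Let $d\geq2$, $s\geq2$, $L\geq L_0(d,s)$ and $\kappa\geq1$, and put
  $k=\min\{\kappa,\kappa^*\}$. For all large $n$,
  \begin{equation*}
    cn^{-\alpha(k)}\leq\inf_\Phi\,\sup_{f\in\cF}\err_n(f,\Phi)\leq Cn^{-\alpha(k)},
  \end{equation*}
  and a single heuristic attains the upper bound for all $n$. If
  $\kappa\leq\kappa^*$, the same two bounds hold for $\inf_\Phi\err_n(f,\Phi)$
  at each $f\in\cF$.
\end{cor}

\begin{proof}
  The lower bounds are Theorems~\ref{thm:forced} and \ref{thm:unknown}. The
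  upper bound is \thmref{thm:old} when $\kappa=1$, and \thmref{thm:moat} when
  $\kappa\geq2$.
\end{proof}

\begin{rem}
  \label{rem:smooth}
  An infinitely smooth pattern, such as a ball, lies in $\cF(s,L)$ for every $s$
  and a suitable $L$. Its optimal exponent is therefore $\alpha(\kappa)$ for
  every $\kappa$, and each additional candidate improves it. For a disk in the
  plane the exponents are $1/2,\ 5/9,\ 7/12,\ 3/5,\ldots$, with limit $2/3$.
\end{rem}

\begin{rem}
  \label{rem:order}
  The moat heuristic is deterministic, but it reads the order in which the
  samples were taken. A randomized heuristic can do without the order. The joint
  density of $(z_1,\ldots,z_n)$ is a product of factors computed from the labeled
  samples alone, so the conditional law of the order given the labeled set does
  not depend on $f$. At each step, draw an order from this law and apply
  \eqref{eq:phi} to it. By induction each set $Z_n$ keeps its distribution, and
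  \thmref{thm:moat} continues to hold.
\end{rem}

\section{Conclusion}
\label{sec:conc}

We have found, up to constant factors, how fast the nearest neighbor rule can
learn a smooth pattern when every sample is chosen from a fixed number of
uniform candidates. The heuristics of \cite{jal} converge at the iid rate
(\secref{sec:heu:old}). A heuristic that avoids the boundary gains a power of
$n$ with only two candidates (\secref{sec:heu:moat}), and no heuristic has a
better worst-case rate (\secref{sec:heu:lower}). The exponent increases with
each additional candidate until there are $\lceil\kappa^*\rceil$ of them, and
then it stops.

Three questions are left open.
\begin{enumerate}
\item The moat heuristic is told $s$ and $L$, and we have made no attempt to
  control its constants or its running time. Is the same rate attained by a
  simple deterministic function of the labeled set that adapts to the
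  smoothness?
\item \remref{rem:schedule} gives a lower bound for every schedule $\kappa(t)$.
  Is it sharp when $\kappa(t)$ grows like a small power of $t$?
\item Our lower bounds use the fact that a piece of the predicted boundary is
  determined by the two nearest samples. What is the optimal exponent for the
  $m$ nearest neighbors rule, in particular when $m$ grows with $n$ and isolated
  intruders can be outvoted?
\end{enumerate}

\end{document}
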